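# Load-Side Control with Unknown Disturbance Frequencies: Instability from Two Small Machines and the Loss of Passivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive internal models allow controllable loads to cancel sinusoidal power imbalances (tones) of unknown frequency. The design of Wang et al. (2018) uses the flow on every line leaving an area, whereas the passive internal models for known tones need no such measurement. This paper asks whether a controller can learn a tone and still tolerate machines that it does not meter. We first consider any finite-dimensional $C^2$ controller whose exactly regulated steady state depends smoothly on the amplitude, phase and frequency of one tone and has an exponentially stable linearization. We prove that two arbitrarily small, lightly damped, unmetered machines destabilize it. We then consider controllers of any dimension that read only the local grid frequency. Under a bound on their short-time gain, passivity is achievable on a set of tone frequencies if and only if the set is countable. Finally, for an $L_1$-to-$L_\infty$ incremental gain $K$ and tones of total amplitude at most $\rho$ in a band, the least worst-case energy extractable from an area by time $T$ is $(1+o(1))\rho^2K^{-1}\ln T$. Explicit infinite-dimensional controllers approach this constant.

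## 1. Introduction

### 1.1 Background

A frequency controller is connected to a grid that its designer knows only in part. Passivity is the usual protection. If a controlled area can release only a bounded amount of energy, it can be joined to any network of damped machines without a new stability analysis (Trip et al., 2016; Kasis et al., 2017).

Wang et al. (2018) model the variation of renewable generation by sinusoids of *unknown* frequency and cancel them with an adaptive internal model. Their proof uses a large damping gain, and their controller uses the net line flow of each area, which is represented by a single machine. A real area contains many machines, and the flows between them do not appear at its tie lines. It is therefore natural to ask whether a better adaptive design would tolerate such machines, as passive designs do.

### 1.2 Related Work

Results on rejecting sinusoids fall into two groups. In the first, the frequencies are known, and a bank of lossless resonators serves as a passive internal model. Trip et al. (2016) apply this idea to power networks. Paunonen (2017) treats passive linear plants and allows countably many frequencies, and Li et al. (2026) remove the assumption that the plant is stable. In the second group, the frequencies are learned (Bodson and Douglas, 1997; Serrani et al., 2001; Wang et al., 2018; Li and Weiss, 2026), and stability is established for a specified plant or class of plants.

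Several limitations are known. Rohrs et al. (1985) destabilize particular adaptive laws by unmodeled dynamics. Phase-locked loops can make a converter non-passive near the tracked frequency (Harnefors et al., 2016), which is the closest precedent for the mechanism studied here. Bin et al. (2020) show that exact regulation by a smooth finite-dimensional controller cannot survive all small nonlinear perturbations, even if the frequency is known. Feng (2026) bounds the performance of linear controllers that cannot distinguish local disturbances from grid disturbances.

Converse passivity theorems are also related. That of Colgate and Hogan (1988) concerns time-invariant linear systems, and that of Khong and van der Schaft (2018) admits arbitrary nonlinear passive environments. Neither applies here, because the linearization of an adaptive loop varies in time while its environment consists of time-invariant machines.

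To our knowledge, it has not been determined whether learning a frequency is itself an obstacle to passivity, or how large the unavoidable loss is.

### 1.3 Contribution

We obtain three results, each valid for a whole class of controllers.

- **Two small machines cause instability** (Theorem 3). This holds for every finite-dimensional $C^2$ controller with a smooth family of exactly regulated steady states and an exponentially stable linearization. The controller may be centralized and may meter all the original lines. The two machines are unmetered, lightly damped and tuned to the given closed loop. The cause is that a tone has three parameters but only two sidebands.
- **Passive internal models exist exactly for countable sets of frequencies** (Theorem 5). This concerns controllers that read only the local frequency and have a bounded short-time gain. They may be nonlinear, time-varying and infinite-dimensional. The new part is necessity.
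- **The loss of passivity is logarithmic, with a sharp constant** (Theorem 7). For such controllers with incremental gain $K$, and tones of total amplitude at most $\rho$ in a band, the optimal bound on extractable energy is asymptotic to $\rho^2K^{-1}\ln T$. For one known frequency it is at most $\rho^2/(2K)$.

The first proof uses harmonic transfer functions (Wereley and Hall, 1990), averaging and Chetaev's method (Khalil, 2002). The others use the link between passivity and regret (Cheung and Piliouras, 2021), together with exponential weights and random-sign lower bounds (Cesa-Bianchi and Lugosi, 2006). Choosing probes adaptively follows Rakhlin et al. (2015). Reading the binary digits of a frequency at geometrically spaced times comes from the proof that sinusoids have infinite VC dimension (Vapnik, 1995).

### 1.4 Organization

Section 2 states the model and the problems. Section 3 proves the instability theorem. Section 4 characterizes when passivity is possible, and Section 5 determines its optimal loss. Section 6 applies the instability theorem to the controller of Wang et al., and Section 7 concludes.

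## 2. Problem Formulation

### 2.1 Model of Power Network

We use the linear swing model on a connected graph. All variables are deviations from an operating point at which the predicted imbalance is balanced. For each area $j$,

$$
\dot\theta_j=\omega_j,\qquad M_j\dot\omega_j=q_j-P_j^l-D_j\omega_j-f_j,\qquad f_j=\sum_kB_{jk}(\theta_j-\theta_k). \tag{1}
$$

Here $P_j^l$ is the controllable load and $f_j$ is the exported power. The constants $M_j,D_j$ are positive, and $B_{jk}=B_{kj}$ is positive on lines and zero otherwise. The energy of the network is

$$
H=\tfrac12\sum_jM_j\omega_j^2+\tfrac12\sum_{j<k}B_{jk}(\theta_j-\theta_k)^2 .
$$

### 2.2 Model of Power Imbalance

The unknown imbalance is an offset plus finitely many tones,

$$
q_j(t)=q_{j0}+\sum_{k=1}^{s_j}q_{jk}\cos(a_{jk}t+\phi_{jk}),\qquad a_{jk}>0. \tag{2}
$$

An unstructured residual is added in Section 5.3.

### 2.3 Passivity of a Controlled Area

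Consider one area and drop its index. A *local controller* is a causal map $\mathcal C$ between continuous functions on $[0,\infty)$. It sets $P^l=d\omega+u$, where $u=\mathcal C\omega$ and $d\ge0$. Put $\bar D=D+d$. If the rest of the grid imposes a frequency $\omega\in C^1$ with $\omega(0)=0$, then by (1) the area exports the energy

$$
\int_0^t\omega f\,d\tau=\int_0^t\big[\omega(q-u)-\bar D\omega^2\big]d\tau-\tfrac12M\omega(t)^2. \tag{3}
$$

**Definition 1.** The *extractable energy* $\mathcal E_T(\mathcal C,q)$ is the supremum of (3) over all such $\omega$ and all finite $t\le T$. The area is *passive for $q$* if $\mathcal E_\infty(\mathcal C,q)<\infty$.

This is the available storage of Willems (1972). For a known tone frequency $a\ge0$, the standard controller is the resonator

$$
u(t)=K\int_0^t\cos\big(a(t-\tau)\big)\,\omega(\tau)\,d\tau. \tag{4}
$$

Equivalently, $u=\operatorname{Re}z$ with $\dot z=iaz+K\omega$ and $z(0)=0$. For $q=\rho\cos(at+\phi)$ we have

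$$
\frac{d}{dt}\frac{|z-\rho e^{i(at+\phi)}|^2}{2K}=\omega(u-q),\qquad\text{hence}\qquad\int_0^t\omega(q-u)\,d\tau\le\frac{\rho^2}{2K}. \tag{5}
$$

If each tone and each offset has its own resonator, the sum of $H$ and these storage functions is nonincreasing. The regulated steady state is then stable whatever damped machines are added.

For unknown tone frequencies we pose three problems.

- **P1:** Can a smooth adaptive controller remain stable when unmetered machines are added?
- **P2:** For which sets of tone frequencies can one local controller be passive?
- **P3:** If the tone frequencies range over a band, how slowly can $\mathcal E_T$ grow?

## 3. Instability Caused by Two Small Machines

This section answers P1. We associate a $2\times2$ matrix with the closed loop, show that it must have an eigenvalue with negative real part, and tune two machines to that eigenvalue.

### 3.1 Closed-loop Dynamics

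Close (1) with any finite-dimensional, time-invariant $C^2$ controller that measures frequencies and angle differences. The result has the form

$$
\dot x=F(x)+\sum_jb_jq_j(t),\qquad\omega_1=c^Tx, \tag{6}
$$

where $F\in C^2$. The state $x$ holds the angle differences along a spanning tree, the frequencies and the controller states. We write $b=b_1$, so that $c^Tb=1/M_1$.

Fix an imbalance (2) and single out one tone $\rho\cos(at+\phi)$ of $q_1$. Its nominal parameters are $\rho_0>0$, $a_0>0$ and, after a shift of time, $\phi=0$. All other terms of (2) stay fixed, and their frequencies form a vector $\mathbf a$. We make two assumptions.

- **A1:** There is a $C^1$ map $X$, $2\pi$-periodic in each phase argument and with $c^TX\equiv0$, such that $X(at+\phi,\mathbf at,\rho,a)$ solves (6) for all $\phi$ and all $(\rho,a)$ near $(\rho_0,a_0)$.
- **A2:** Let $x^*(t)$ be the nominal solution and $A(t)=F'(x^*(t))$. The transition matrix of $A$ satisfies $\|\Phi(t,s)\|\le Ce^{-\lambda_0(t-s)}$ for all real $t\ge s$, with $\lambda_0>0$.

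A1 is the usual solvability of the regulator equations. It is required only on an arbitrarily small interval of tone frequencies.

Now attach two machines, indexed by $k=\pm1$, to node 1. Machine $k$ has line susceptance $\varepsilon$, inertia $\varepsilon/\nu_k^2$ and damping $\kappa\varepsilon^2/\nu_k^2$. Let $\delta_k$ be its angle relative to node 1 and $\varpi_k$ its frequency deviation. The new flows are not metered, so

$$
\begin{aligned}
\dot x&=F(x)+\sum_jb_jq_j+\varepsilon b(\delta_1+\delta_{-1}),\\
\dot\delta_k&=\varpi_k-c^Tx,\qquad\dot\varpi_k=-\nu_k^2\delta_k-\kappa\varepsilon\varpi_k .
\end{aligned}\tag{7}
$$

The enlarged network is again a damped swing network, and $(x,\delta,\varpi)=(x^*,0,0)$ is an exactly regulated solution.

### 3.2 The Sideband Matrix

Let $\Gamma$ be the countable additive group generated by $a_0$ and the entries of $\mathbf a$. Let $\mathcal A$ be the uniform closure of the trigonometric polynomials with frequencies in $\Gamma$. We write $\langle\cdot\rangle$ for the mean over $t$. If $h\in\mathcal A$ and $\nu\notin\Gamma$, then $\langle he^{i\nu t}\rangle=0$.

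For each $\tau$, the matrix $\Phi(t,t-\tau)$ is a continuous function of the phases $(a_0t,\mathbf at)$. Its entries therefore belong to $\mathcal A$, and they depend continuously on $\tau$ in the uniform norm. Put $g(t,\tau)=c^T\Phi(t,t-\tau)b$.

**Definition 2.** The *sideband matrix* $Z(\lambda)$ has the entries

$$
Z_{kl}(\lambda)=\int_0^\infty\big\langle e^{-ika_0t}\,g(t,\tau)\,e^{ila_0(t-\tau)}\big\rangle\,e^{-\lambda\tau}d\tau,\qquad k,l=\pm1. \tag{8}
$$

Thus $Z_{kl}(i\Omega)$ is the response of $\omega_1$ at frequency $\Omega+ka_0$ to a small injection at frequency $\Omega+la_0$.

**Lemma 1.** *Assume A1 and A2. Then $Z$ is holomorphic for $\operatorname{Re}\lambda>-\lambda_0$, and:*

1. *$Z(\lambda)\to0$ as $|\lambda|\to\infty$ with $\operatorname{Re}\lambda\ge0$;*
2. *$\lambda Z(\lambda)\to I/M_1$ as $\lambda\to+\infty$ along the real axis;*
3. *$\det Z(\lambda)=O(\lambda^3)$ as $\lambda\to0$.*

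*Proof of Lemma 1.* By A2, $Z$ is the Laplace transform of a continuous matrix function of size $O(e^{-\lambda_0\tau})$. Its value at $\tau=0$ is $I/M_1$. This gives holomorphy, and assertions 1 and 2 follow from the Riemann–Lebesgue lemma and the initial value theorem.

Differentiate the solutions in A1 with respect to $\rho$, $\phi$ and $a$ at the nominal values. We obtain three solutions on $\mathbb R$ of $\dot y=A(t)y+bp(t)$, with respective inputs

$$
p=\cos a_0t,\qquad p=-\rho_0\sin a_0t,\qquad p=-\rho_0t\sin a_0t .
$$

Each grows at most linearly and satisfies $c^Ty\equiv0$. By A2 we may let the initial time tend to $-\infty$ in the variation of constants formula. Hence $\int_0^\infty g(t,\tau)p(t-\tau)d\tau=0$ for all $t$ and all three inputs.

The first two identities give $Z(0)=0$. Subtracting $t$ times the second from the third gives

$$
\int_0^\infty\tau\,g(t,\tau)\sin a_0(t-\tau)\,d\tau=0 .
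$$

By (8), the two columns of $Z'(0)$ are therefore equal. Consequently $\det Z(\lambda)=\lambda^2\det\big(Z'(0)+O(\lambda)\big)=O(\lambda^3)$. ∎

Rejecting a known tone forces a zero of order two. The next lemma shows the effect of the third order, which comes from the unknown frequency.

**Lemma 2.** *Assume A1 and A2. For all $\Omega$ in a nonempty open subset of $\mathbb R$, the matrix $Z(i\Omega)$ has an eigenvalue with negative real part.*

*Proof of Lemma 2.* The set of such $\Omega$ is open. Suppose that it is empty.

Fix $z$ with $\operatorname{Re}z>0$. For $s\in[0,1]$, the function $\det(zI+sZ(\lambda))$ has no zero on the imaginary axis. It tends to $z^2$ at infinity in the right half-plane, uniformly in $s$. By the argument principle, its number of zeros in that half-plane does not depend on $s$, and at $s=0$ there are none. Since $z$ is arbitrary, both eigenvalues of $Z(\lambda)$ have nonnegative real part whenever $\operatorname{Re}\lambda>0$.

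The harmonic function $\operatorname{Re}\operatorname{tr}Z$ is thus nonnegative in the open right half-plane. It is positive for large real $\lambda$, so it is positive throughout. One eigenvalue therefore has argument in $(-\pi/2,\pi/2)$, while the other is zero or has argument in $[-\pi/2,\pi/2]$. It follows that $\det Z(\lambda)$ is never a negative real number for $\operatorname{Re}\lambda>0$.

By Lemma 1, $\det Z$ is not identically zero and has a zero of order at least three at the origin. Along a small semicircle in the open right half-plane, its argument increases by more than $2\pi$. It must then take a negative real value, which is a contradiction. ∎

### 3.3 Instability

**Theorem 3.** *Assume A1 and A2. There are nonzero $\nu_1,\nu_{-1}$ and $\kappa>0$ with the following property. For every $\Theta>0$ and all sufficiently small $\varepsilon>0$, system (7) has solutions that start arbitrarily close to $(x^*(0),0,0)$ and along which*

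$$
\sum_{k=\pm1}\big(\delta_k^2+\varpi_k^2/\nu_k^2\big)
$$

*reaches $\Theta^2$. In particular, the regulated solution is unstable.*

*Proof of Theorem 3.*

*Step 1: tuning.* Since $\Gamma$ is countable, we can choose $\Omega$ as in Lemma 2 with $2\Omega\notin\Gamma$. Set $\nu_k=\Omega+ka_0$. Then $\nu_k+\nu_l\notin\Gamma$ for all $k,l$, and in particular $\nu_k\ne0$. Choose $\kappa>0$ so small that

$$
\bar J=-\tfrac12\big(Z(i\Omega)+\kappa I\big)
$$

has an eigenvalue with positive real part.

*Step 2: slow variables.* Put $v_k=e^{-i\nu_kt}(\delta_k-i\varpi_k/\nu_k)$. Then $\delta_k=\operatorname{Re}(e^{i\nu_kt}v_k)$, the sum in the theorem equals $|v|^2$, and

$$
\dot v_k=-e^{-i\nu_kt}c^Tx-\tfrac{\kappa\varepsilon}2\big(v_k-e^{-2i\nu_kt}\bar v_k\big).
$$

The bounded function $Y_l(t)=\int_0^\infty\Phi(t,t-\tau)\,b\,e^{i\nu_l(t-\tau)}d\tau$ solves $\dot Y_l=AY_l+be^{i\nu_lt}$. Define $z$ by

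$$
x=x^*+\varepsilon\sum_l\operatorname{Re}(Y_lv_l)+\varepsilon z .
$$

We work in the region $|v|\le\Theta$, $|z|\le1$. Constants may depend on $\Theta$ but not on $\varepsilon$ or $t$. Since $F\in C^2$ and $x^*$ is bounded, the Taylor remainder of $F$ about $x^*$ is $O(\varepsilon^2(|v|+|z|))$ in this region. Substitution in (7) gives

$$
\dot v=\varepsilon J(t)v+O(\varepsilon|z|),\qquad\dot z=A(t)z+O\big(\varepsilon(|v|+|z|)\big), \tag{9}
$$

where $J(t)$ is the real-linear map on $\mathbb C^2$ defined by

$$
(J(t)v)_k=-\tfrac12\sum_le^{-i\nu_kt}\big(c^TY_lv_l+c^T\bar Y_l\bar v_l\big)-\tfrac\kappa2\big(v_k-e^{-2i\nu_kt}\bar v_k\big).
$$

By (8), $\langle e^{-i\nu_kt}c^TY_l\rangle=Z_{kl}(i\Omega)$. The coefficient of $\bar v_l$ is $e^{-i(\nu_k+\nu_l)t}$ times an element of $\mathcal A$, so its mean vanishes. Hence $J$ is almost periodic with mean $\bar J$.

*Step 3: averaging.* Choose $\gamma>0$ such that $\bar J-\gamma I$ has an eigenvalue in the open right half-plane and none on the imaginary axis. Solve Lyapunov equations on its stable and unstable subspaces. This gives a real quadratic form $Q$ on $\mathbb C^2=\mathbb R^4$, positive somewhere, with

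$$
\nabla Q(\xi)\cdot\bar J\xi\ge2\gamma Q(\xi)+|\xi|^2 .
$$

Fix $\eta>0$ such that $4\eta|\nabla Q(\xi)|\le|\xi|$ for all $\xi$. Approximate $J-\bar J$ uniformly within $\eta$ by a trigonometric polynomial of zero mean, and let $U(t)$ be a bounded primitive of that polynomial. For small $\varepsilon$, the change of variable $\xi=v-\varepsilon U(t)v$ is uniformly invertible, and (9) gives

$$
|\dot\xi-\varepsilon\bar J\xi|\le2\eta\varepsilon|\xi|+C\varepsilon|z| .
$$

*Step 4: growth.* By A2, $P(t)=\int_t^\infty\Phi(s,t)^T\Phi(s,t)ds$ is bounded and positive semidefinite, and $\dot P+A^TP+PA=-I$. Let $W=Q(\xi)-z^TPz$. In the region above, and for small $\varepsilon$,

$$
\dot W\ge2\varepsilon\gamma Q(\xi)+\tfrac\varepsilon2|\xi|^2+|z|^2-C\varepsilon\big(|\xi||z|+|z|^2\big)\ge2\varepsilon\gamma Q(\xi)\ge2\varepsilon\gamma W .
$$

Start from $z(0)=0$ and an arbitrarily small $\xi(0)$ with $Q(\xi(0))>0$. Then $W$ grows exponentially. Since $W$ is bounded on the region, the solution reaches its boundary. Until that time, A2 and (9) give $|z|\le C\varepsilon<1$. The solution therefore reaches $|v|=\Theta$. ∎

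**Remark 1 (Scope).** The tuning depends on the controller and on the imbalance. The damping-to-inertia ratio of the machines is $\kappa\varepsilon$, so they are lightly damped as well as small. The theorem does not cover relays, which are not smooth, or loops with neutral adaptive parameters, which violate A2.

## 4. Existence of Passive Internal Models

We turn to P2 and drop smoothness, time invariance and finite dimension. Some bound on the gain is needed, because the relay $u=\rho\operatorname{sign}\omega$ gives $\omega(q-u)\le0$ whenever $|q|\le\rho$. We use one of two conditions, with a constant $K>0$.

- **A3:** If $\omega=\omega'$ on $[0,t_0]$ and $t_0\le t\le t_0+1$, then $|\mathcal C\omega(t)-\mathcal C\omega'(t)|\le K\max_{[t_0,t]}|\omega-\omega'|$.
- **A4:** For all inputs $\omega,\omega'$ and all $t$, $|\mathcal C\omega(t)-\mathcal C\omega'(t)|\le K\int_0^t|\omega-\omega'|\,d\tau$.

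By Gronwall's inequality, A3 holds for every state-space controller whose vector field and output map are globally Lipschitz, uniformly in time. A4 implies A3, and the resonator (4) satisfies A4.

### 4.1 Random Probes

A *probe* of length $\ell$ is a nonnegative function $\psi\in C^1(\mathbb R)$ supported in $[0,\ell]$ with $\int\psi=1$. We write $\hat\psi(a)=\int\psi(t)e^{iat}dt$. Let $\sigma_0,\sigma_1,\dots$ be independent uniform signs. Let $m_N$ be the expected maximum of $N$ independent standard normal variables, and recall that $m_N\sim\sqrt{2\ln N}$.

**Lemma 4.**

1. *Let $\omega=\delta\sum_{j<n}\sigma_j\psi(\cdot-t_j)$ with $\delta>0$. Suppose that $t_0\ge0$, that $t_{j+1}\ge t_j+\ell$, and that $t_j$ depends only on $\sigma_0,\dots,\sigma_{j-1}$. Then*
$$
\mathbb E\int_0^\infty\big(\omega\,\mathcal C\omega+\bar D\omega^2\big)dt\le n\delta^2c_\psi . \tag{10}
$$
*Under A3 with $\ell\le1$ one may take $c_\psi=K\max\psi+\bar D\int\psi^2$. Under A4 one may take $c_\psi=K/2+\bar D\int\psi^2$.*

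2. *Let $h_0,h_1,\dots$ be a bounded sequence in $\mathbb R^N$. Suppose that $n^{-1}\sum_{j<n}h_jh_j^T$ tends to a diagonal matrix whose diagonal entries are at least $\varsigma^2$, where $\varsigma>0$. Then*
$$
\lim_{n\to\infty}n^{-1/2}\,\mathbb E\max_{\mu\le N}\sum_{j<n}\sigma_jh_{j\mu}\ge\varsigma m_N . \tag{11}
$$

*Proof of Lemma 4.* Let $\omega^{(j)}$ be the sum of the probes before the $j$th. The sign $\sigma_j$ is independent of $(t_j,\omega^{(j)})$, so

$$
\mathbb E\int\sigma_j\psi(t-t_j)\,\mathcal C\omega^{(j)}(t)\,dt=0 .
$$

On $[t_j,t_j+\ell]$, the difference $|\mathcal C\omega-\mathcal C\omega^{(j)}|$ is at most $K\delta\max\psi$ under A3, and at most $K\delta\int_0^{t-t_j}\psi$ under A4. Multiply by $\delta\psi(t-t_j)$, integrate, add the damping term and sum over $j$. This proves (10).

For (11), the normalized vector of sums converges in law to a centered Gaussian vector with the limiting covariance, by the central limit theorem. Second moments are bounded, so the expected maxima converge. The limit is $\varsigma$ times a standard Gaussian vector plus an independent centered vector. Jensen's inequality completes the proof. ∎

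### 4.2 Characterization

**Theorem 5.** *Fix $\rho>0$ and $d\ge0$, and let $\mathcal S\subset(0,\infty)$. There is a local controller satisfying A3 that makes the area passive for every $q=\rho\cos at$ with $a\in\mathcal S$ if and only if $\mathcal S$ is countable. In that case one linear controller satisfying A4 makes the area passive for all imbalances (2) with frequencies in $\mathcal S$.*

*Proof of Theorem 5.* If $\mathcal S$ is countable, enumerate $\mathcal S\cup\{0\}$ and give its $n$th element a resonator (4) of gain $2^{-n}K$, $n\ge1$. The sum of the resonators satisfies A4. Apply (5) to each one, with amplitude zero if its frequency is absent from $q$. Only finitely many of the bounds are nonzero, so $\mathcal E_\infty<\infty$.

Conversely, suppose that $\mathcal S$ is uncountable and that such a controller exists. Then there are finite $\bar a$ and $E$ such that $\mathcal E_\infty(\mathcal C,\rho\cos at)\le E$ for infinitely many $a\in(0,\bar a]$. Fix a probe of length $\min(1,1/\bar a)$. It satisfies $|\hat\psi(a)|\ge\cos1>1/2$ on that interval.

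Take $N$ of these frequencies, $a_1,\dots,a_N$. Choose $\Delta\ge1$ such that no nonzero number of the form $(a_\mu\pm a_{\mu'})\Delta$ lies in $2\pi\mathbb Z$. Put $t_j=j\Delta$ and

$$
h_{j\mu}=\int\psi(t-t_j)\cos(a_\mu t)\,dt=\operatorname{Re}\big(e^{ia_\mu t_j}\hat\psi(a_\mu)\big).
$$

Summing geometric series gives $n^{-1}\sum_{j<n}h_jh_j^T\to\frac12\operatorname{diag}|\hat\psi(a_\mu)|^2$. Hence (11) holds with $\varsigma=1/3$.

Use the input of Lemma 4 with $\delta=n^{-1/2}$, and evaluate (3) after the last probe. For every choice of signs and every $\mu$, the value is at most $E$. Maximize over $\mu$, take expectations and let $n\to\infty$. By (10) and (11),

$$
E\ge\rho m_N/3-c_\psi .
$$

The constant $c_\psi$ does not depend on $N$, so this fails for large $N$. ∎

In particular, no droop gain $d$ makes a controller satisfying A3 passive on a band.

## 5. Optimal Loss of Passivity

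This section answers P3. Fix $\rho>0$ and $0<a_-<a_+$. Let $\mathcal Q$ be the set of imbalances (2) with frequencies in $[a_-,a_+]$ whose offset and amplitudes have absolute values summing to at most $\rho$. The number of tones is not restricted.

### 5.1 Controller Design

Choose a load capacity $\bar\rho>\rho$. Let $\Pi$ be the probability measure with density $1/(2\pi^2(1+a^2))$ on pairs $(a,\phi)\in\mathbb R\times(\mathbb R/2\pi\mathbb Z)$. The controller averages all tones, weighting each by its past correlation with the frequency deviation:

$$
S_t(a,\phi)=\frac K{\bar\rho}\int_0^t\omega(\tau)\cos(a\tau+\phi)\,d\tau,\qquad
u(t)=\bar\rho\,\frac{\int\cos(at+\phi)\,e^{S_t}d\Pi}{\int e^{S_t}d\Pi}. \tag{12}
$$

It is infinite-dimensional. It does not use the band, the number of tones or the horizon.

**Lemma 6.** *The controller (12) satisfies A4 and $|u|\le\bar\rho$. There is a constant $C_0$, depending only on $\bar\rho/\rho$ and $a_+$, such that*

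$$
\int_0^t\omega(q-u)\,d\tau\le\frac{\bar\rho^2}K\ln(C_0T) \tag{13}
$$

*for all $q\in\mathcal Q$, all continuous $\omega$, all $T\ge1$ and all $t\le T$.*

*Proof of Lemma 6.* The bound on $u$ is immediate. The derivative of $u(t)$ with respect to $\omega$ in a direction $v$ is

$$
K\int_0^tv(\tau)\operatorname{Cov}\big(\cos(at+\phi),\cos(a\tau+\phi)\big)d\tau,
$$

where the covariance is taken under the normalized measure $e^{S_t}\Pi$. The covariance has modulus at most one, which gives A4. Differentiation in $t$ also shows that

$$
\int_0^t\omega u\,d\tau=\frac{\bar\rho^2}K\ln\int e^{S_t}d\Pi. \tag{14}
$$

Every $q\in\mathcal Q$ is a convex combination of signals $\rho\cos(a_0t+\phi_0)$ with $0\le a_0\le a_+$. It suffices to prove (13) for one such signal, which we now write on $[0,T]$ as an average of the tones in (12).

Choose $L>0$ with $\rho\sqrt{1+1/L}<\bar\rho$, and put

$$
\chi(y)=\frac{\sin(Ly)\sin((L+1)y)}{\pi Ly^2}.
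$$

The transform $\int\chi(y)e^{iys}dy$ is $(2L)^{-1}$ times the convolution of the indicators of $[-L,L]$ and $[-L-1,L+1]$. It therefore equals one for $|s|\le1$. The Cauchy–Schwarz inequality gives $\|\chi\|_1\le\sqrt{1+1/L}$, so there is $\vartheta_0\in(0,\pi)$ with $\sin\vartheta_0/\vartheta_0=\rho\|\chi\|_1/\bar\rho$.

Draw $y$ with density $|\chi|/\|\chi\|_1$ and, independently, $\vartheta$ uniformly on $[-\vartheta_0,\vartheta_0]$. Let $\Pi'$ be the law of

$$
(a,\phi)=\big(a_0+y/T,\ \phi_0+\arg\chi(y)+\vartheta\big).
$$

By construction, $\bar\rho\int\cos(a\tau+\phi)\,d\Pi'=q(\tau)$ for $0\le\tau\le T$. Since $|\chi(y)|\le C/(1+y^2)$ and $T\ge1$,

$$
\frac{d\Pi'}{d\Pi}\le C'T\,\frac{1+a^2}{1+T^2(a-a_0)^2}\le2C'(1+a_+^2)\,T=:C_0T .
$$

Jensen's inequality now gives

$$
\ln\int e^{S_t}d\Pi\ge\int S_t\,d\Pi'-\ln(C_0T)=\frac K{\bar\rho^2}\int_0^t\omega q\,d\tau-\ln(C_0T).
$$

Together with (14), this is (13). ∎

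### 5.2 Optimality

**Theorem 7.** *For all $M,D,K>0$ and $d\ge0$,*

$$
\lim_{T\to\infty}\ \frac1{\ln T}\ \inf_{\mathcal C}\ \sup_{q\in\mathcal Q}\mathcal E_T(\mathcal C,q)=\frac{\rho^2}K,
$$

*where the infimum is over local controllers satisfying A4. The limit is the same if $q$ is restricted to $\rho\cos at$ with $a\in[a_-,a_+]$.*

Probes at equally spaced times, as in Theorem 5, see the mean square $1/2$ of a cosine and lose a factor of two. We therefore choose the times adaptively, so that every remaining candidate tone is near a crest or a trough whenever it is probed.

*Proof of Theorem 7.* By (3) and Lemma 6, the upper limit is at most $\bar\rho^2/K$ for every $\bar\rho>\rho$. It remains to prove the lower bound with single tones. Let $\mathcal C$ satisfy A4.

*Step 1: parameters.* Fix an integer $r\ge1$ and $\varepsilon\in(0,1)$, and put $N=2^r$. Let $s_0,s_1,\dots$ run cyclically through $\{0,1\}^r$. The vectors $h_j=((-1)^{s_j\cdot x})_{x\in\{0,1\}^r}$ are rows of a Hadamard matrix, so (11) holds with $\varsigma=1$. Choose a multiple $n$ of $N$ with

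$$
\mathbb E\max_x\sum_{j<n}\sigma_j(-1)^{s_j\cdot x}\ge\sqrt n\,(m_N-\varepsilon). \tag{15}
$$

Put $\varepsilon'=\varepsilon/\sqrt n$. Choose a probe with $\int\psi^2\le\varepsilon$ and $|\hat\psi(a_-)-1|\le\varepsilon'$. An average of many translates of one narrow bump by multiples of $2\pi/a_-$ has both properties. Let $\ell$ be its length. Choose $\Delta\in(0,a_+-a_-]$ and an integer $g\ge1$ such that

$$
\Delta\,(\ell+2\pi/a_-)\le\varepsilon',\qquad\pi r2^{-g}\le\varepsilon'.
$$

None of these choices depends on $\mathcal C$ or on the number $k$ of stages below.

*Step 2: candidate frequencies.* Put $L=k+g$ and $P=2\pi2^{rL}/\Delta$. To vectors $x_0,\dots,x_{k-1}\in\{0,1\}^r$ associate

$$
y=\sum_{\mu=0}^{r-1}\sum_{l=0}^{k-1}x_{l\mu}2^{\mu L+l},\qquad a=a_-+\frac{2\pi y}P\in[a_-,a_-+\Delta].
$$

The binary expansion of $y$ has $r$ blocks of $k$ digits, separated by $g$ zeros. For $l<k$ and $s\in\{0,1\}^r$, define

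$$
\tau_{l,s}=P\sum_\mu s_\mu2^{-(\mu L+l+1)}\in[0,P).
$$

Then $(a-a_-)\tau_{l,s}=\pi\sum_\mu s_\mu\,y\,2^{-(\mu L+l)}$. Each number $y\,2^{-(\mu L+l)}$ is the sum of four terms: an even integer, the digit $x_{l\mu}$, the quantity $\sum_{l'<l}x_{l'\mu}2^{l'-l}$, and a contribution in $[0,2^{-g})$ from the lower blocks. Hence

$$
(a-a_-)\tau_{l,s}\equiv\pi\,s\cdot x_l+\vartheta_{l,s}+e\pmod{2\pi},\qquad|e|\le\varepsilon', \tag{16}
$$

where $\vartheta_{l,s}$ depends on the digits only through $x_0,\dots,x_{l-1}$.

*Step 3: the input.* Stage $l$ consists of the probes with $\lfloor j/n\rfloor=l$. Suppose that $x_0,\dots,x_{l-1}$ have been chosen. Start probe $j$ of this stage at

$$
t_j=2Pj+\tau_{l,s_j}+\tau_j',
$$

where $\tau'_j\in[0,2\pi/a_-)$ is chosen so that $a_-t_j+\vartheta_{l,s_j}\in2\pi\mathbb Z$. At the end of the stage, let $x_l$ maximize $\sum_j\sigma_j(-1)^{s_j\cdot x}$, where the sum runs over that stage.

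Each $t_j$ depends only on signs from earlier stages. Since $P\ge\ell+2\pi/a_-$, probe $j$ is supported in $[2Pj,2P(j+1)]$. Lemma 4 therefore applies to $\omega=\delta\sum_{j<kn}\sigma_j\psi(\cdot-t_j)$, which vanishes from time $T_k=2Pkn$ on.

*Step 4: the energy.* Let $a$ be the frequency associated with the chosen vectors, and let $q=\rho\cos at$. The controller reads only $\omega$, so its output does not depend on this choice. We have $(a-a_-)P\in2\pi\mathbb Z$. By (16), for $t\in[0,\ell]$ and $j$ in stage $l$, the phase $a(t_j+t)$ is within $2\varepsilon'$ of $a_-t+\pi s_j\cdot x_l$ modulo $2\pi$. Thus

$$
\Big|\int\psi(t-t_j)\cos(at)\,dt-(-1)^{s_j\cdot x_l}\Big|\le3\varepsilon'.
$$

Apply (15) to each stage, use (10), and take $\delta=\rho m_N/(K\sqrt n)$. The expectation of (3) at time $T_k$ is at least

$$
k\Big[\rho\delta\sqrt n\,(m_N-4\varepsilon)-n\delta^2\Big(\frac K2+\bar D\varepsilon\Big)\Big]
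=k\,\frac{\rho^2}K\Big[\frac{m_N^2}2-4\varepsilon m_N-\frac{\varepsilon\bar Dm_N^2}K\Big].
$$

Some choice of signs attains at least this value. It is therefore a lower bound for $\sup_a\mathcal E_{T_k}(\mathcal C,\rho\cos at)$, uniformly in $\mathcal C$.

As $k\to\infty$ we have $\ln T_k\sim k\ln N$, and $\mathcal E_T$ is nondecreasing in $T$. Letting $k\to\infty$ and then $\varepsilon\to0$ shows that the lower limit in the theorem is at least

$$
\frac{\rho^2}K\cdot\frac{m_N^2}{2\ln N}.
$$

This tends to $\rho^2/K$ as $r\to\infty$. ∎

**Remark 2 (Meaning of the bound).** The constant does not depend on the inertia, the damping or the width of the band. The lower bound is a worst case over the frequency signals that an environment may impose. We do not claim that a fixed swing network attains it.

### 5.3 Robustness Against Unmetered Machines and Residuals

Although (12) is not passive on the band, it gives a global estimate on every network.

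**Corollary 8.** *In (1), let $n_c$ areas have $q_j\in\mathcal Q$ and use $P_j^l=d_j\omega_j+u_j$, with $d_j\ge0$ and $u_j$ given by (12). Let all other nodes have $q_j=P_j^l=0$ and $d_j=0$. Add a continuous residual $w_j$ to the injection at each node. Then solutions exist for all time, and for $T\ge1$,*

$$
\sum_j\bar D_j\int_0^T\omega_j^2\,dt\le\sum_j\frac1{\bar D_j}\int_0^Tw_j^2\,dt+2H(0)+\frac{2n_c\bar\rho^2}K\ln(C_0T).
$$

*Proof of Corollary 8.* Global existence follows from A4 by Picard iteration. With $u_j=0$ at uncontrolled nodes,

$$
\dot H=\sum_j\big[\omega_j(q_j-u_j)+\omega_jw_j-\bar D_j\omega_j^2\big].
$$

Integrate, and use (13), $H\ge0$ and $2\omega_jw_j\le\bar D_j\omega_j^2+w_j^2/\bar D_j$. ∎

Without residuals, the mean-square frequency deviation over $[0,T]$ is thus $O(\ln T/T)$.

## 6. Case Study

We verify A1 and A2 analytically for the controller of Wang et al. (2018). In area $j$, with the index suppressed except in the consensus equation, it reads

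$$
\begin{aligned}
P^l&=\mu/\beta+d\omega+R(I+A_{\hat\alpha})\zeta,&
\dot\mu_j&=-(L_c\mu)_j+\omega_j/\beta_j,\\
\dot\eta&=-\eta-P^l-D\omega-f,&
\dot\zeta&=A_{\hat\alpha}\zeta-G(\eta+R\zeta),\\
\dot{\hat\alpha}&=-k_\alpha\Lambda(\zeta)(\eta+R\zeta).
\end{aligned}\tag{17}
$$

Here $L_c$ is the Laplacian of a connected undirected communication graph, $\zeta\in\mathbb R^{2s+1}$, and

$$
\Lambda(\zeta)=(\zeta_2,\zeta_4,\dots,\zeta_{2s})^T,\qquad A_\alpha\zeta=\big(\zeta_2,\dots,\zeta_{2s+1},\alpha^T\Lambda(\zeta)\big)^T .
$$

Further, $G=(0,\dots,0,1,\gamma)^T$ and $R=(r_1,\dots,r_{2s},1)$. The constants $\beta,\gamma,k_\alpha$ are positive, and $r(\lambda)=\lambda^{2s}+r_{2s}\lambda^{2s-1}+\dots+r_1$ is Hurwitz.

**Corollary 9.** *Suppose that each $q_j$ has exactly $s_j\ge1$ tones, with distinct frequencies and nonzero amplitudes, and that (17) uses $s=s_j$. If all $d_j$ are large enough, the closed loop satisfies A1 and A2. Its steady state is then locally exponentially stable, and it is destabilized by two arbitrarily small unmetered machines attached to any chosen area.*

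*Proof of Corollary 9.* Let $\varphi_1$ be the trigonometric polynomial solving $(1+\partial_t)\,r(\partial_t)\varphi_1=q$, and put $\varphi=(\varphi_1,\dot\varphi_1,\dots,\varphi_1^{(2s)})$. Define $\alpha$ by $\lambda^{2s}-\sum_k\alpha_k\lambda^{2k-2}=\prod_k(\lambda^2+a_k^2)$. Then $\zeta=\varphi$, $\eta=-R\varphi$ and $\hat\alpha=\alpha$, with all other states zero, is a solution. It depends smoothly on the phases, amplitudes and frequencies, so A1 holds.

Linearize about this solution and mark deviations by tildes. The internal model is a cascade driven by $\omega$. The variable $\hat\eta=\tilde\eta-M\omega$ satisfies $\dot{\hat\eta}=-\hat\eta-M\omega$. The vector $(\tilde\zeta_1,\dots,\tilde\zeta_{2s})$ obeys the companion system of $r$, driven by $\tilde\eta$. Apart from inputs from these two blocks, the remaining equations are

$$
\dot{\tilde\zeta}_{2s+1}=-\gamma\tilde\zeta_{2s+1}+\Lambda(\varphi)^T\tilde\alpha,\qquad\dot{\tilde\alpha}=-k_\alpha\Lambda(\varphi)\tilde\zeta_{2s+1}.
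$$

Such a system is uniformly exponentially stable if $\Lambda(\varphi)$ and its derivative are bounded and $\int_t^{t+T_0}\Lambda\Lambda^Td\tau$ is uniformly positive definite for some $T_0$ (Morgan and Narendra, 1977). For a trigonometric polynomial, the last condition follows from $\langle\Lambda\Lambda^T\rangle>0$. If $v^T\Lambda(\varphi)\equiv0$, the polynomial $\sum_kv_kz^{k-1}$ has the $s$ distinct roots $-a_k^2$, so $v=0$. The condition therefore holds.

The linearized map from $\omega_j$ to the compensation error $e_j=q_j-R(I+A_{\hat\alpha})\zeta$ is thus exponentially stable. Its $L_2$ gain $g_j$ does not depend on $d_j$.

The network and the consensus variables form a time-invariant system with input $e$, and

$$
\frac d{dt}\Big(H+\tfrac12|\mu|^2\Big)=\omega^Te-\sum_j\bar D_j\omega_j^2-\mu^TL_c\mu .
$$

Suppose that $e=0$ and that this derivative vanishes identically. Then $\omega=0$ and all $\mu_j$ are equal. Summing the swing equations gives $\mu=0$, and then all angle differences vanish. The system is therefore exponentially stable, and its gain from $e$ to $\omega$ is at most $1/\min_j\bar D_j$.

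If $\min_j\bar D_j>\max_jg_j$, the small-gain theorem gives $\int_{t_0}^\infty|y|^2dt\le C|y(t_0)|^2$ for the full linearized state $y$, uniformly in $t_0$. For a linear system with bounded coefficients, this implies uniform exponential stability (Datko, 1972). Hence A2 holds, and Theorem 3 applies with the chosen area as node 1. ∎

This is consistent with the stability theorem of Wang et al., in whose model every flow enters the equation for $\eta$. Theorem 3 shows that no redesign satisfying A1 and A2 removes the need for such an assumption on the machines.

## 7. Conclusion

We have asked whether an internal model can learn a frequency and keep the protection that passivity provides. The answer has three parts.

1. **Stability:** A finite-dimensional smooth controller satisfying A1 and A2 is destabilized by two arbitrarily small, lightly damped, unmetered machines.
2. **Passivity:** Local controllers with bounded short-time gain can be passive on every countable set of tone frequencies, and on no uncountable set.
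3. **Energy:** On a band, the least worst-case extractable energy for local controllers of incremental gain $K$ is $(1+o(1))\rho^2K^{-1}\ln T$.

Two questions remain open. One is how fast a controller may learn if all unmetered machines have a known minimum damping ratio. The other is whether (12) can be combined with economic allocation of the constant imbalance.
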